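# A Short Proof of Smirnov's Transversality Condition for an Infinite Horizon Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

## Foreword

Smirnov showed that, in an infinite horizon problem whose trajectories must tend to zero, the maximum principle holds with an adjoint function of nonnegative Lyapunov exponent. He assumed that the linearization along the optimal process is regular, and that the state derivatives of the data are bounded and uniformly Hölder continuous along this process. We prove the theorem under the same assumptions from Ekeland's variational principle and one elementary estimate for linear equations. Neither a stable manifold nor the finite horizon maximum principle is needed.

## Introduction

This paper gives a short proof of a transversality condition at infinity. The maximum principle of Pontryagin et al. [1] says nothing about the adjoint function at large times. Smirnov [2, Theorem 2.1] proved that this function can be chosen to grow more slowly than every increasing exponential, provided that the linearized equation is regular and the state derivatives of the data are bounded and uniformly Hölder continuous along the optimal process. He returned to the subject in [3], which we have not consulted; our comparisons refer to [2].

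The proof in [2] first shows that the system remains regular when the cost is adjoined to the state. It then combines three quoted results: a nonlinear stable manifold theorem for regular systems [4], Perron's theorem on the spectrum of the adjoint equation, and the method of tents [1, 5]. We know of no different proof under these assumptions. The later results of Aseev and Kryazhimskiy [6] and of Aseev and Veliov [7] concern a free right endpoint. Khlopin [8] admits an asymptotic constraint, but his condition contains the normal cone to the set of initial points that the optimal control steers to the target. Estimating that cone in the present problem is again a question about stable manifolds.

Our approach is to avoid constructing neighboring trajectories. We penalize the integral form of the state equation in an exponentially weighted norm and take an almost minimizer. Its normalized residual defines an approximate adjoint function, and the weight bounds the growth of this function in advance. A single linear estimate then shows both that the limiting multipliers are nontrivial and that they satisfy the transversality condition. None of the four ingredients of [2] listed above is used. Apart from textbook facts on integration and linear differential equations, we quote only Ekeland's principle.

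The individual devices are known. The variational principle and the metric on controls are due to Ekeland [9]. Penalization of the dynamics goes back to Balakrishnan [10]. Treating the state argument of the right-hand side as an independent variable is Clarke's decoupling idea [11]; see also Vinter [12]. The square root form of the penalty is standard, as in Li and Yong [13]. Weighted spaces were used for infinite horizon problems by Pickenhain and Tauchnitz (see [14]). The linear estimate is obtained by Lyapunov's method [15] of integrating from zero or from infinity according to the sign of an exponent. What we add is their combination, with two different weights, which makes the nonlinear stability theory unnecessary.

Section 1 contains the linear estimate. In Section 2 the theorem is stated and proved. The discounted and linear quadratic problems of [2] are not treated.

## 1 An estimate for regular linear differential equations

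We keep the sign convention of [2]. The Lyapunov exponent of a continuous scalar or vector function $g$ on $[0,\infty)$ is

$$\chi[g]=-\limsup_{t\to\infty}\frac1t\ln|g(t)|.$$

Thus $\chi[g]\ge0$ means that $g(t)=O(e^{\sigma t})$ for every $\sigma>0$. For real $a$ and measurable $g$ we write

$$\|g\|_a=\Big(\int_0^\infty e^{2at}|g(t)|^2dt\Big)^{1/2}.$$

Let $C(t)$ be a bounded measurable $n\times n$ matrix with transpose $C^*(t)$, and consider the equation

$$\dot x=C(t)x. \tag{1}$$

Take a normal fundamental system $x_1,\dots,x_n$ of solutions. Denote their exponents, which are finite, by $\nu_1,\dots,\nu_n$. Put $S=\nu_1+\dots+\nu_n$, and let $X(t)$ be the matrix with columns $x_i(t)$. By definition, (1) is *regular* if the function $\exp(-\int_0^t\operatorname{tr}C(s)\,ds)$ has exponent $-S$. By Liouville's formula this says that

$$\chi[1/\det X]=-S. \tag{2}$$

No property of the fundamental system other than (2) will be used.

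**Lemma 1.1.** *Let (1) be regular, let $0<\beta<\sigma\le\gamma$, and suppose that no $\nu_i$ lies in $(0,\gamma]$. Then there is a constant $K$ such that every locally absolutely continuous function $p:[0,\infty)\to R^n$ with $p(t)=O(e^{\gamma t})$ satisfies*

$$|p(t)|\le K\big(|p(0)|+\|\dot p+C^*p\|_{-\beta}\big)\,e^{\sigma t},\qquad t\ge0.$$

**Proof.** Choose $\eta>0$ so small that $\beta+(n+1)\eta\le\sigma$ and that $\gamma+\eta<\nu_i$ whenever $\nu_i>0$. Let $K$ stand for constants independent of $p$ and $t$. By the definition of the exponents and by (2),

$$|x_i(t)|\le Ke^{(\eta-\nu_i)t},\qquad |\det X(t)|^{-1}\le Ke^{(S+\eta)t}.$$

Put $r=\dot p+C^*p$ and $N=|p(0)|+\|r\|_{-\beta}$. We may assume that $N$ is finite. The functions $c_i=\langle p,x_i\rangle$ satisfy $\dot c_i=\langle r,x_i\rangle$, so that

$$|\dot c_i(t)|\le Ke^{a_it}\,e^{-\beta t}|r(t)|,\qquad a_i=\beta+\eta-\nu_i.$$

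If $\nu_i\le0$, then $a_i>0$, and we write $c_i(t)=c_i(0)+\int_0^t\dot c_i\,ds$. If $\nu_i>0$, then $a_i<0$ and $c_i(t)=O(e^{(\gamma+\eta-\nu_i)t})\to0$, and we write $c_i(t)=-\int_t^\infty\dot c_i\,ds$. In both cases the Cauchy–Schwarz inequality gives $|c_i(t)|\le KNe^{a_it}$.

Solving the equations $\langle p,x_i\rangle=c_i$ by Cramer's rule, we obtain

$$|p(t)|\le\frac{K}{|\det X(t)|}\sum_{i=1}^n|c_i(t)|\prod_{j\ne i}|x_j(t)|\le KNe^{(\beta+(n+1)\eta)t}\le KNe^{\sigma t}.\qquad\blacksquare$$

## 2 The maximum principle with the transversality condition

We study the problem

$$\int_0^\infty\phi(x(t),u(t))\,dt\to\inf,$$

$$\dot x=f(x,u),\qquad u(t)\in U\subset R^k,\qquad x(0)=x_0,\qquad \lim_{t\to\infty}x(t)=0.$$

The set $U$ is arbitrary. The functions $f:R^n\times U\to R^n$ and $\phi:R^n\times U\to R$ are continuous, and are of class $C^1$ in $x$. A control is admissible if it is measurable and bounded.

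Fix an optimal process $(\hat x,\hat u)$, whose cost is understood to be finite, and put

$$C(t)=\nabla_xf(\hat x(t),\hat u(t)),\qquad b(t)=\nabla_x\phi(\hat x(t),\hat u(t)).$$

The assumptions are those of [2]:

**(A1)** $C$ and $b$ are bounded, and equation (1) is regular.

**(A2)** There are $\epsilon,\rho,L>0$ such that, for all $t\ge0$ and $|x|\le\rho$,

$$|\nabla_xf(\hat x(t)+x,\hat u(t))-C(t)|+|\nabla_x\phi(\hat x(t)+x,\hat u(t))-b(t)|\le L|x|^\epsilon.$$

In [2] the boundedness of $C$ is part of the definition of regularity, and that of $b$ is taken for granted in the proof. Both are automatic if $U$ is closed and the derivatives are continuous in $(x,u)$. Example 2.2 shows that the theorem is false without the bound on $b$.

**Theorem 2.1** (Smirnov [2]). *Under (A1) and (A2) there are a number $\lambda\le0$ and a locally absolutely continuous function $p:[0,\infty)\to R^n$ with the following properties:*

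1. $\dot p(t)=-C^*(t)p(t)-\lambda b(t)$ *for almost all $t$;*
2. *for almost all $t$, the function $u\mapsto\langle p(t),f(\hat x(t),u)\rangle+\lambda\phi(\hat x(t),u)$ attains its maximum over $U$ at $\hat u(t)$;*
3. $\chi[p]\ge0$;
4. $|\lambda|+|p(0)|>0$.

We shall use the following form of Ekeland's principle [9].

*Let $(W,d)$ be a complete metric space, let $\Psi:W\to[0,\infty]$ be lower semicontinuous, and let $\Psi(\hat w)\le\delta^2$, where $\delta>0$. Then some $w\in W$ satisfies*

$$\Psi(w)\le\delta^2,\qquad d(w,\hat w)\le\delta,\qquad \Psi(w')\ge\Psi(w)-\delta\,d(w,w')\quad\text{for all }w'\in W. \tag{3}$$

**Proof of Theorem 2.1.** We may assume that $\epsilon<1$. Fix $\gamma>0$ so small that no $\nu_i$ lies in $(0,\gamma]$, and then fix $\beta$ with

$$0<\beta<\gamma<(1+\epsilon)\beta. \tag{4}$$

Take a compactly supported $C^1$ map $\pi:R^n\to R^n$ such that $|\pi|\le\rho$ everywhere and $\pi(z)=z$ for $|z|\le\rho/2$. Put

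$$F(t,z,u)=f(\hat x(t)+\pi(z),u)-f(\hat x(t),\hat u(t)),$$

$$G(t,z,u)=\phi(\hat x(t)+\pi(z),u)-\phi(\hat x(t),\hat u(t)).$$

For all $t$ and all $z\in R^n$ we have

$$|\nabla_zF(t,z,\hat u(t))-C(t)|+|\nabla_zG(t,z,\hat u(t))-b(t)|\le K\min\{1,|z|^\epsilon\}. \tag{5}$$

Indeed, the left-hand side is bounded by (A1) and (A2), and for $|z|\le\rho/2$ it is the expression in (A2).

Let $v_1,v_2,\dots$ be a dense sequence in $U$. Fix a positive integer $m$ and set

$$A_m=\{t\in[0,m]:\ |f(\hat x(t),\hat u(t))|+|\phi(\hat x(t),\hat u(t))|\le m\}.$$

Let $U_m(t)=\{\hat u(t),v_1,\dots,v_m\}$ for $t\in A_m$, and $U_m(t)=\{\hat u(t)\}$ otherwise. For $u\in U_m(t)$ the functions $F,G,\nabla_zF,\nabla_zG$ are bounded uniformly in $(t,z,u)$. In Steps 1 and 2 the constants $K$ may depend on $m$, but not on $\delta$.

*Step 1. The penalty.* Let $W$ consist of the pairs $w=(z,u)$ of measurable functions, identified if equal almost everywhere, with $\|z\|_\beta<\infty$ and $u(t)\in U_m(t)$. No differential equation links $z$ and $u$. Give $W$ the metric

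$$d(w,w')=\|z-z'\|_\beta+\operatorname{meas}\{t:u(t)\ne u'(t)\}.$$

This space is complete. For the controls this follows from the Borel–Cantelli lemma: a Cauchy sequence has a subsequence that is eventually constant at almost every $t$. Define

$$y_w(t)=-\int_t^\infty F(s,z(s),u(s))\,ds,\qquad I_w=\int_0^\infty G(s,z(s),u(s))\,ds.$$

Both integrands vanish at $\hat w=(0,\hat u)$. We also have $\int_0^\infty|z-z'|\,dt\le K\|z-z'\|_\beta$. The bounds on $F$, $G$ and their derivatives therefore show that the integrals converge absolutely and that

$$|I_w-I_{w'}|+\sup_t|y_w(t)-y_{w'}(t)|\le K\,d(w,w'). \tag{6}$$

Write $a^+=\max\{a,0\}$. For $\delta>0$ put

$$\Psi(w)=\Big(\big((I_w+\delta^2)^+\big)^2+|y_w(0)|^2+\|y_w-z\|_\gamma^2\Big)^{1/2}\in[0,\infty].$$

This function is lower semicontinuous by (6) and Fatou's lemma, and $\Psi(\hat w)=\delta^2$. From now on $w=(z,u)$ is a point satisfying (3), and $y,I,\Psi$ denote the values at this point.

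Take $\delta$ so small that (6) gives $\sup|y|\le\rho/2$. Then $\Psi>0$. For otherwise $z=y$ almost everywhere, so $\pi(z)=y$ and $x=\hat x+y$ solves $\dot x=f(x,u)$. Moreover $y(0)=0$ and $y(t)\to0$, so the process $(x,u)$ is admissible. Its cost minus the optimal cost is $I\le-\delta^2$, which is impossible.

*Step 2. Approximate multipliers.* Define $\lambda\le0$ and a locally absolutely continuous function $p$ by

$$\lambda=-\frac{(I+\delta^2)^+}{\Psi},\qquad p(0)=\frac{y(0)}{\Psi},\qquad \dot p(t)=\frac{e^{2\gamma t}(y(t)-z(t))}{\Psi}.$$

The definition of $\Psi$ and the Cauchy–Schwarz inequality give

$$\lambda^2+|p(0)|^2+\|\dot p\|_{-\gamma}^2=1,\qquad |p(t)|\le1+(2\gamma)^{-1/2}e^{\gamma t}. \tag{7}$$

Let $w'=(z',u')\in W$ agree with $w$ outside an interval $[0,T]$. Write $d=d(w,w')$, and let $\Delta$ denote increments from $w$ to $w'$. We have $2\Psi\,\Delta\Psi\le\Delta(\Psi^2)$. Expand the three squares in $\Psi^2$, using $((a+h)^+)^2\le(a^++h)^2$ for the first. Together with (3), this yields

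$$-\delta d\le\Delta\Psi\le-\lambda\Delta I+\langle p(0),\Delta y(0)\rangle+\int_0^T\langle\dot p,\Delta y-\Delta z\rangle\,dt+Q,$$

where

$$Q=\frac{|\Delta I|^2+|\Delta y(0)|^2+\|\Delta y-\Delta z\|_\gamma^2}{2\Psi}.$$

Since $\Delta y$ and $\Delta z$ vanish after $T$, (6) gives $Q\le Md^2$, where $M$ depends on $T$ and $w$ but not on $w'$. Now integrate by parts, using $\Delta y(T)=0$ and $\frac{d}{dt}\Delta y=\Delta F$. With the notation

$$H(t,z,u)=\langle p(t),F(t,z,u)\rangle+\lambda G(t,z,u),$$

the result is

$$\int_0^T\big[H(t,z',u')-H(t,z,u)+\langle\dot p,z'-z\rangle\big]\,dt\le\delta d+Md^2. \tag{8}$$

We apply (8) twice. First let $z'=z$, and obtain $u'$ by replacing $u$ with $v_j$, $j\le m$, on a measurable set $E\subset A_m$. Then

$$\int_E\big[H(t,z,v_j)-H(t,z,u)-\delta\big]\,dt\le M(\operatorname{meas}E)^2.$$

If the integrand exceeded a positive constant on a set of positive measure, a small subset $E$ of that set would violate this inequality. Hence

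$$H(t,z(t),v_j)\le H(t,z(t),u(t))+\delta\quad\text{for almost all }t\in A_m\text{ and all }j\le m. \tag{9}$$

Next let $u'=u$ and $z'=z+sh$, where $h$ is square integrable and vanishes after $T$. Divide (8) by $s$ and let $s\downarrow0$. By dominated convergence,

$$\int_0^T\langle\dot p+\nabla_zH(t,z,u),h\rangle\,dt\le\delta\|h\|_\beta.$$

Since $T$ and $h$ are arbitrary, $\|\dot p+\nabla_zH(\cdot,z,u)\|_{-\beta}\le\delta$.

It remains to compare $\nabla_zH(t,z,u)$ with $C^*p+\lambda b$. The set where $u\ne\hat u$ lies in $[0,m]$ and has measure at most $\delta$, and on it the difference is at most $K$. Elsewhere the difference is at most $Ke^{\gamma t}|z|^\epsilon$, by (5) and (7). Hölder's inequality and (4) give

$$\int_0^\infty e^{2(\gamma-\beta)t}|z|^{2\epsilon}dt=\int_0^\infty\big(e^{2\beta t}|z|^2\big)^\epsilon\,e^{2(\gamma-(1+\epsilon)\beta)t}\,dt\le K\|z\|_\beta^{2\epsilon}\le K\delta^{2\epsilon}.$$

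Therefore

$$\|\dot p+C^*p+\lambda b\|_{-\beta}\le\delta+K\delta^{1/2}+K\delta^\epsilon. \tag{10}$$

*Step 3. Passage to the limit.* For each $m$ choose $\delta_m\le2^{-m}$ so small that Steps 1 and 2 apply and the right-hand side of (10) is at most $1/m$. Denote the resulting objects by $z_m,u_m,\lambda_m,p_m$. Since $\sum\delta_m<\infty$, it follows from (3) that, for almost every $t$, we have $z_m(t)\to0$ and $u_m(t)=\hat u(t)$ for all large $m$.

By (7) we can pass to a subsequence along which $p_m(0)$ converges and $\lambda_m$ tends to some $\lambda\le0$. By (10) and the variation of constants formula, $p_m$ then converges uniformly on bounded intervals to a function $p$ satisfying assertion 1. The bound in (7) passes to the limit, so $p(t)=O(e^{\gamma t})$.

Every $t$ belongs to $A_m$ for large $m$. Hence (9) gives in the limit

$$\langle p(t),F(t,0,v_j)\rangle+\lambda G(t,0,v_j)\le0\quad\text{for almost all }t\text{ and all }j.$$

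The points $v_j$ are dense in $U$, and $f,\phi$ are continuous. This proves assertion 2.

*Step 4. Transversality and nontriviality.* Let $0<\sigma\le\gamma$. The function $\dot p+C^*p=-\lambda b$ is bounded, so Lemma 1.1 with $\sigma/2$ in place of $\beta$ gives $p(t)=O(e^{\sigma t})$. This proves assertion 3.

Finally, suppose that $\lambda=0$ and $p(0)=0$. Then

$$N_m:=|p_m(0)|+\|\dot p_m+C^*p_m\|_{-\beta}\le|p_m(0)|+|\lambda_m|\,\|b\|_{-\beta}+\frac1m\to0.$$

Lemma 1.1 with $\sigma=(\beta+\gamma)/2<\gamma$ gives $\|p_m\|_{-\gamma}\le KN_m$, with $K$ independent of $m$. Consequently

$$\|\dot p_m\|_{-\gamma}\le\|C^*p_m\|_{-\gamma}+N_m\to0.$$

All three terms on the left of the equality in (7) thus tend to zero, although their sum is 1. This contradiction proves assertion 4. $\blacksquare$

We close with the example promised after (A2). It shows that writing out the bound on $b$ in (A1) only records a hypothesis that the theorem in [2] already needs.

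**Example 2.2.** Let $n=1$, $U=(0,1]$, $f(x,u)=-x$, $\phi(x,u)=u+x/u$ and $x_0=1$. The only trajectory is $\hat x(t)=e^{-t}$. The control $\hat u(t)=e^{-t/2}$ minimizes the integrand at every $t$, so it is optimal, with cost 4. The equation $\dot x=-x$ is regular and the left-hand side of (A2) vanishes, but $b(t)=e^{t/2}$ is unbounded. The solutions of the adjoint equation are

$$p(t)=ce^t+2\lambda e^{t/2}.$$

The condition $\chi[p]\ge0$ forces $c=\lambda=0$, so assertions 1, 3 and 4 cannot hold together.
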